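\documentclass[sigconf,nonacm]{acmart}

\newtheorem{algorithm}{Algorithm}

\begin{document}
\title[Stable Graph Matching via Sorted Lists]{Stable Matching in Graphs with Square-Root Separators via Sorted Lists}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In stable graph matching, the nodes of a weighted graph are divided among centers with prescribed quotas, so that no node and center are closer to each other than to their own matches. Eppstein, Goodrich, Korkmaz, and Mamano showed that $O(n\sqrt n\log n)$ time suffices for $n$-node planar graphs and road networks, for any number of centers. Here a road network is modeled as a sparse graph whose induced subgraphs have efficiently computable separators of square-root size. Their proof runs a nearest-neighbor chain on top of a dynamic nearest-neighbor data structure. We prove the same bound, under the same assumptions, with neither ingredient. Dijkstra's algorithm gives each separator node a sorted list of nodes and a sorted list of centers, and one binary heap drives a single pass over these lists. The running time follows by counting list entries, and stability follows from one inequality.
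\end{abstract}

\maketitle

\section{Introduction}

\emph{Districting} asks how to share a population among facilities of limited capacity, such as schools or polling places. Sending everyone to the nearest facility may overload some of them. Eppstein, Goodrich, Korkmaz, and Mamano~\cite{EGKM} proposed to respect the capacities and to ask for \emph{stability}: a person may be denied a nearer facility only if it is filled by people who live at least as close to it.

The setting is an undirected graph $G$ with $n$ nodes and nonnegative edge weights, which we can add and compare in constant time. We write $d$ for shortest-path distance, which is infinite between different components. Some $k$ of the nodes are \emph{centers}. Each center has a positive integer \emph{quota}, and the quotas sum to $n$. Like every other node, a center must itself be assigned, and we keep its two roles separate.

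\begin{definition}[Stable graph matching problem~\cite{EGKM}]
Assign each node to a center so that all quotas are met and there is no blocking pair. A node $u$ and a center $c$ form a \emph{blocking pair} if $u$ is strictly closer to $c$ than to its own center, and $c$ is strictly closer to $u$ than to at least one of its own nodes.
\end{definition}

The time bound concerns the following graphs.

\begin{definition}
A class of graphs is \emph{separable} if it is closed under induced subgraphs, and each member with $h$ nodes has $O(h)$ edges and a \emph{separator} computable in $O(h\sqrt h\log h)$ time. By a separator we mean a set of $O(\sqrt h)$ nodes whose deletion leaves components of at most $2h/3$ nodes each.
\end{definition}

Planar graphs are separable, because Lipton and Tarjan~\cite{LT} find such a separator in linear time. So are road networks in the model of Eppstein and Gupta: graphs drawn so that the graph of edge crossings has bounded degeneracy, given with their planarizations~\cite[Lemmas 6.3 and 6.6, and Theorem 6.9 with its proof]{EG}. Separability is also the assumption behind the data structure~\cite{EGM-reactive} on which the original proof relies.

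\subsection{New Results}

We give a simpler proof of the main result of~\cite{EGKM}: in any separable class, stable graph matching takes $O(n\sqrt n\log n)$ time, whatever the centers and quotas.

The original proof, which is the simplest earlier one that we know, has three layers. The first shows that a node and a center that are each other's nearest neighbors can safely be matched. The second finds such pairs with a nearest-neighbor chain, which needs a tie-breaking rule, a stack invariant, and a charging argument. The third, from a companion paper~\cite{EGM-reactive}, answers the queries of the chain. It computes distances in a separator hierarchy, keeps a priority queue at every separator node, and has recursive procedures for queries and updates.

We keep the distance computation and replace everything else by one loop. The reason this works is that a route from a node to a center \emph{through a fixed separator node} has two halves that can be minimized independently. The best such route joins the fronts of two sorted lists, and these lists never need reordering. We never search for the nearest neighbor of a given node or center. Nor does an assignment trigger any update: obsolete entries stay where they are until the loop meets them.

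The paper contains the following.
\begin{itemize}
\item A complete proof of the time bound for separable classes, using only Dijkstra's algorithm and binary heaps (Lemma~\ref{lem:lists} and Theorem~\ref{thm:main}). It allows tied distances and disconnected graphs.
\item For completeness, short proofs of two companion results of~\cite{EGKM} on general symmetric preferences: the solution is unique when preferences are strict (Section~\ref{sec:ties}), and $O(n)$ nearest-neighbor operations find a solution (Appendix~\ref{app:chain}). These follow known ideas, and the main proof uses neither.
\end{itemize}

\subsection{Prior Related Work}

Stable matching is due to Gale and Shapley~\cite{GS}, whose algorithm takes $O(nk)$ time once the preferences are listed. Hoffman, Holroyd, and Peres~\cite{HHP} studied preferences given by Euclidean distance and built the matching by growing a ball around each center. The graph version of that process~\cite{EGKM} makes assignments in order of distance, as we do, but it may visit $\Omega(nk)$ node--center pairs. Wong \emph{et al.}~\cite{WTFX} solved the capacitated problem in metric spaces with a linear number of nearest-neighbor queries.

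In their work on grids, Eppstein, Goodrich, and Mamano~\cite{EGM-grid} noted that repeatedly matching the closest available pair gives a stable matching. They turned to the chain because the generic reduction from closest pairs to nearest neighbors costs two logarithmic factors. The same loss appears in their bichromatic closest-pair structure for graphs~\cite{EGM-reactive}, which yields $O(n\sqrt n\log^3 n)$ time for our problem. Our point is that in separable graphs the closest-pair rule can be carried out directly, with no such loss.

The individual tools are known. The distances in Lemma~\ref{lem:lists} are those stored in~\cite{EGM-reactive}. They form the separator-based distance labeling of Gavoille \emph{et al.}~\cite{GPPR}, an example of a 2-hop or hub labeling~\cite{CHKZ}. Abraham \emph{et al.}~\cite{HLDB} index such labels by hub to find nearby points of interest. Presorted arrays and lazily updated heaps occur in the practical algorithms of~\cite{EGM-grid}, where each pixel lists all the centers. Optimizing the two sides of a complete bipartite subgraph separately is familiar from geometric matching; see, e.g., \cite[Sections 3 and 6.2]{BMS}.

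\section{Stable graph matching}

Throughout this section, $G$ belongs to a fixed separable class.

\subsection{List-building algorithm}

We first record the distances in a compact form.

\begin{algorithm}\label{alg:build}\normalfont List-building algorithm
\begin{description}
\item[Input:] an induced subgraph $H$ of $G$, initially $G$ itself.
\item[Output:] two sorted lists $N_s$ and $C_s$ for each node $s$ of $H$.
\end{description}
For each connected component $K$ of $H$:
\begin{enumerate}
\item Find a separator $S$ of $K$.
\item For each $s\in S$, compute the distances $d_s$ from $s$ within $K$ by Dijkstra's algorithm. List the nodes of $K$ in $N_s$ and the centers of $K$ in $C_s$, both in nondecreasing order of $d_s$, and store the distance with each entry.
\item Recurse on $K-S$.
\end{enumerate}
\end{algorithm}

\begin{lemma}\label{lem:lists}
Algorithm~\ref{alg:build} creates $O(n\sqrt n)$ list entries in $O(n\sqrt n\log n)$ time. For every node $u$ and center $c$,
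\begin{equation}\label{eq:cover}
d(u,c)=\min_{s\,:\;u\in N_s,\ c\in C_s}\bigl(d_s(u)+d_s(c)\bigr),
\end{equation}
where an empty minimum is infinite.
\end{lemma}

\begin{proof}
A component with $h$ nodes needs $O(\sqrt h)$ runs of Dijkstra's algorithm, so it costs $O(\sqrt h)$ entries and $O(\sqrt h\log n)$ time per node. The component containing a given node at depth $i$ of the recursion has at most $(2/3)^i n$ nodes. Both bounds follow, since $\sum_{i\ge0}\sqrt{(2/3)^i n}=O(\sqrt n)$.

Each sum in~\eqref{eq:cover} is the length of a walk from $u$ to $c$, so it is at least $d(u,c)$. Conversely, a shortest path from $u$ to $c$ stays within one component of the recursion until the first time a separator contains one of its nodes, $s$. The search from $s$ takes place in a component that contains the whole path, so $d_s(u)+d_s(c)=d(u,c)$.
\end{proof}

\subsection{List-scanning algorithm}

Call a center \emph{full} once it has received its quota. Call $s$ \emph{active} while $N_s$ and $C_s$ are both nonempty. If their first entries are $u$ and $c$, let
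\[
\mathrm{key}(s)=d_s(u)+d_s(c).
\]
The key does not depend on whether $u$ is assigned or $c$ is full.

\begin{algorithm}\label{alg:scan}\normalfont List-scanning algorithm
\begin{description}
\item[Input:] the quotas, and the lists from Algorithm~\ref{alg:build}.
\item[Output:] a stable assignment of the nodes to the centers.
\end{description}
\begin{enumerate}
\item While there is an active $s$, choose one of minimum key, and let $u$ and $c$ be the first entries of $N_s$ and $C_s$.
\begin{enumerate}
\item If $u$ is already assigned, delete it from $N_s$.
\item Otherwise, if $c$ is full, delete it from $C_s$.
\item Otherwise, assign $u$ to $c$.
\end{enumerate}
\item Fill any remaining quotas arbitrarily with the unassigned nodes. (This is needed only if $G$ is disconnected.)
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:main}
For an $n$-node graph from a separable class, with any centers and quotas, Algorithms~\ref{alg:build} and~\ref{alg:scan} solve the stable graph matching problem in $O(n\sqrt n\log n)$ time and $O(n\sqrt n)$ space.
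\end{theorem}

\begin{proof}
Every iteration deletes a list entry or assigns a node, so there are $O(n\sqrt n)$ iterations. Keep the active nodes in a binary heap ordered by key. An iteration changes the lists of at most one of them, so it takes $O(\log n)$ time. The lists dominate the space.

For stability, fix a node $u$ and a center $c$. A pair at infinite distance cannot block, so let $s$ attain the minimum in~\eqref{eq:cover}. As long as $u$ is unassigned and $c$ is not full, $u$ remains in $N_s$ and $c$ remains in $C_s$. During this period $s$ is active, so the loop continues. If it chooses $s'$ and assigns $u'$ to $c'$, then
\begin{equation}\label{eq:main}
d(u',c')\le \mathrm{key}(s')\le \mathrm{key}(s)\le d(u,c),
\end{equation}
by~\eqref{eq:cover}, by the choice of $s'$, and because the lists of $s$ are sorted. The period ends with one of these assignments, which either assigns $u$ or fills $c$. In the first case, the center of $u$ is within distance $d(u,c)$ of $u$. In the second, all the nodes of $c$ are within distance $d(u,c)$ of $c$. Either way, $u$ and $c$ do not block.
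\end{proof}

This completes the proof of the main result.

\subsection{Ties and uniqueness}\label{sec:ties}

Theorem~\ref{thm:main} needs no rule for ties. If strict preferences are wanted, number the nodes and replace $d(u,c)$ by the triple $(d(u,c),u,c)$, compared lexicographically. Break ties within each list by number, and use the key $(d_s(u)+d_s(c),u,c)$, where $u$ and $c$ are the first entries. The first entries still minimize this triple over the two lists: another pair with the same sum must tie in both terms, so its numbers are no smaller. Hence~\eqref{eq:main} holds for the triples, and we obtain a matching that is stable for the strict preferences, within the same bounds.

It is the matching that the algorithms of~\cite{EGKM} produce under this rule, by their uniqueness theorem. We recall the standard minimal-pair proof. It applies to any \emph{symmetric} preferences, in which each node--center pair has one score $d(u,c)$ and both sides prefer smaller scores.

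\begin{theorem}
If preferences are symmetric, and pairs with a common node or a common center have distinct scores, then there is at most one stable matching.
\end{theorem}

\begin{proof}
Suppose that $M$ and $M'$ are different stable matchings. Take a pair $(u,c)$ of least score that lies in exactly one of them, say $M$. In $M'$, the node $u$ has another center, and $c$ has a node that it lacks in $M$. These two pairs lie only in $M'$, so their scores exceed $d(u,c)$. Thus $(u,c)$ blocks $M'$.
\end{proof}

\section{Conclusions}

In separable graphs, the $O(n\sqrt n\log n)$ bound for stable graph matching comes down to building $O(n\sqrt n)$ sorted list entries and reading them once. The scan uses nothing about the graph except~\eqref{eq:cover}, so any other hub labeling can supply the lists. We end with two questions.
\begin{itemize}
\item Both Dijkstra's algorithm and the scan pay a logarithmic factor for a heap. Is there an equally short algorithm that runs in $O(n\sqrt n)$ time?
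\item We have run no experiments. With the small hub labelings available for real road networks, how does the scan compare with the circle-growing heuristic of~\cite{EGKM}?
\end{itemize}

\appendix

\section{General symmetric preferences}\label{app:chain}

The proof in~\cite{EGKM} passes through the following statement, which our proof bypasses. Since it is useful outside graphs, we include a short derivation. The method is the nearest-neighbor chain of~\cite{EGKM,EGM-grid}; see also~\cite{WTFX}. We delete elements when they enter the stack, which makes the count immediate and allows ties.

\begin{theorem}
For $n$ nodes and any symmetric preferences, a stable matching can be found with $O(n)$ queries and updates to dynamic nearest-neighbor structures for the nodes and the centers.
\end{theorem}

\begin{proof}
Split each center into as many identical \emph{seats} as its quota, and put the $n$ nodes and $n$ seats in a pool. One structure holds the nodes in the pool, and the other holds the centers with a seat in the pool. Keep a stack $x_1,\dots,x_t$, and repeat the following until everything is matched.

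If the stack is empty, move any pool element onto it. Otherwise, query for the pool element $z$ of the opposite kind nearest to $x_t$. If $z$ exists, and either $t=1$ or $d(x_t,z)<d(x_{t-1},x_t)$, move $z$ onto the stack. If not, pop $x_{t-1}$ and $x_t$ and match them. When $t=1$, the element $z$ exists, because unmatched nodes and seats are equal in number. There are $2n$ pushes and $n$ matches, each using at most one query and one deletion.

Consider the moment just before a match, and any unmatched node and seat of which at least one is on the stack. Let $x_i$ be the one that was pushed first, and let $y$ be the other. If $i<t$, then $y$ was in the pool when $x_{i+1}$ was chosen, and scores decrease along the stack, so
\[
d(x_i,y)\ge d(x_i,x_{i+1})\ge d(x_{t-1},x_t).
\]
If $i=t$, then $y$ is in the pool, and the failed test gives $d(x_i,y)\ge d(x_{t-1},x_t)$ directly. Therefore, of any node and seat, the one that is matched first gets a partner at least as close as the other, and no pair blocks.
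\end{proof}

\end{document}
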